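# Linear Convergence and the Cumulation Threshold for Non-Elitist Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper proves that non-elitist evolution strategies (ESs) with cumulative step-size adaptation (CSA) converge globally and linearly on a large class of functions that need not be smooth. The result covers the $(1,\lambda)$-ES with mirrored sampling and/or sequential selection, and the ES with weighted recombination. The class is described by one number $\kappa$, the eccentricity of the level sets. It contains all norms and all smooth strongly convex functions. In dimension $d$, a cumulation parameter below a constant times $1/(\kappa^2(d+\ln\kappa))$ gives almost sure linear convergence from every initial point and step-size, with an explicit rate. The convergence withstands outliers of arbitrary size. The condition is sharp up to a constant factor whenever $\ln\kappa\le d$: for a large constant times $1/(\kappa^2d)$, the same algorithms can converge to a non-optimal point of a norm. The class contains functions on which isotropic elitist ESs need a number of evaluations exponential in $d$, while the non-elitist ones need a number linear in $d$.

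**Key-words:** evolution strategies, cumulative step-size adaptation, mirrored sampling, nonsmooth optimization, linear convergence

## 1 Introduction

Auger et al. [2010] introduced mirrored sampling and sequential selection to obtain an evolution strategy (ES) that is as fast as the (1+1)-ES and more robust. They named two weaknesses of elitist selection: its sensitivity to outliers and its failure on the attractive sector function. Their theorems concern speed. They hold on the sphere, for a step-size proportional to the unknown distance to the optimum. Robustness, and the behavior under cumulative step-size adaptation (CSA) [Hansen and Ostermeier, 2001], were studied by experiment. Since elitist ESs also profit from mirroring [Auger et al., 2011], robustness is the main argument for giving up elitism.

Existing convergence proofs do not support this argument. Explicit linear rates on smooth strongly convex functions are known for the elitist (1+1)-ES [Akimoto et al., 2022, Morinaga et al., 2024]. For non-elitist ESs, Markov chain methods give linear behavior on smooth scaling-invariant functions without cumulation [Toure et al., 2023], and linear convergence of CMA-ES on ellipsoids [Gissler, 2024]. The closest result is by Gissler [2026]. It shows local linear convergence to smooth nondegenerate minima, without cumulation, for a small learning rate of the mean and a large damping.

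CSA with cumulation has been analyzed rigorously on linear functions [Chotard et al., 2012]. On ellipsoids and ridges it has been analyzed through large-dimension approximations [Beyer and Hellwig, 2016, Arnold and MacLeod, 2008], which predict premature convergence on sharp ridges. We know of no proof that it converges linearly on the class of smooth strongly convex functions, or on a general class of nonsmooth functions.

**Objectives of this paper.** We prove a lower bound on the progress of non-elitist selection that needs no smoothness. We deduce global linear convergence with CSA, for the usual mean update and damping, provided the evolution path is long enough. We then show that the required length has the right order, and we relate the results to the robustness claims above.

## 2 Algorithms and Objective Functions

We minimize $f:\mathbb R^d\to\mathbb R$, with the optimum placed w.l.o.g. in $0$. The state at iteration $k$ consists of the parent $X_k$, the step-size $\sigma_k$ and the path $p_k$. Initially, $X_0\ne0$ and $\sigma_0>0$ are arbitrary and $p_0=0$.

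**Sampling.** The offspring are $X_k+\sigma_kU^i$ for $1\le i\le\lambda$. They are built from $J$ new independent standard normal vectors $N^1,\dots,N^J$. Without mirroring, $J=\lambda$ and $U^i=N^i$. With mirroring, $\lambda=2J$, $U^{2j-1}=N^j$ and $U^{2j}=-N^j$.

**Selection.** The offspring are ranked by measured value, with ties broken by index. We consider five strategies.

- The $(1,\lambda)$-ES and the mirrored $(1,\lambda_m)$-ES select the best offspring.
- The sequential $(1,\lambda^s)$-ES and $(1,\lambda_m^s)$-ES select the first *successful* offspring, that is, the first whose measured value is below the stored value of the parent. Later offspring are not evaluated. If none is successful, the best is selected.
- The $(\mu/\mu_w,\lambda)$-ES recombines the $\mu\le\lambda/2$ best of $\lambda$ independent offspring, with weights $w_1\ge\dots\ge w_\mu>0$ that sum to one.

For a single parent, $Z_k$ denotes the selected vector $U^i$, and $\mu_w=1$. With recombination, $\mu_w=1/\sum_iw_i^2$ and $Z_k=\sqrt{\mu_w}\sum_iw_iU^{i:\lambda}$, where $i{:}\lambda$ is the index of the $i$-th best offspring.

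**Cumulative step-size adaptation.** Let $c\in(0,1]$ be the cumulation parameter, $d_\sigma$ the damping and $\chi_d=E\|N^1\|$. The update is

$$
\begin{aligned}
X_{k+1}&=X_k+\sigma_kZ_k/\sqrt{\mu_w},\\
p_{k+1}&=(1-c)p_k+\sqrt{c(2-c)}\,Z_k,\\
\sigma_{k+1}&=\sigma_k\exp\Big(\min\Big\{\ell_{\max},\ \frac c{d_\sigma}\Big(\frac{\|p_{k+1}\|}{\chi_d}-1\Big)\Big\}\Big).
\end{aligned}\tag{1}
$$

Here $\ell_{\max}=\infty$ gives standard CSA, and $\ell_{\max}=1$ gives the clamped rule of Auger et al. [2010]. We allow both. Thus (1) is the CMA-ES with its covariance matrix fixed to the identity.

**Outliers.** The measured value of offspring $i$ is $g_i(f(X_k+\sigma_kU^i))$, where $g_1,\dots,g_\lambda$ are random nondecreasing maps. They are drawn in each iteration, independently of the past and of the samples. With probability at least $\omega>0$, all of them are the identity, and we then call the iteration *exact*. The noise-free case is $\omega=1$. A parent keeps the value it was given as an offspring, and the first parent is measured exactly.

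**The function class.** For $\kappa\ge1$, let $\mathcal C_\kappa$ be the set of Borel functions with unique minimizer $0$ such that

$$
f(x+t(x-z))>f(x)\qquad\text{whenever } t>0\text{ and }\|z\|<\|x\|/\kappa .\tag{2}
$$

In words, $f$ increases when $x$ moves away from any point of a ball of radius $\|x\|/\kappa$ around the optimum. The class is closed under strictly increasing transformations, sums, maxima and minima. It contains the following functions.

1. *Convex functions with $m\|x\|^a\le f(x)-f(0)\le L\|x\|^a$*, for $\kappa=(L/m)^{1/a}$. Here $f(z)<f(x)$ in (2), and convexity gives $f(x+t(x-z))\ge f(x)+t(f(x)-f(z))$. The case $a=1$ includes all norms. The case $a=2$ includes all $m$-strongly convex functions with $L$-Lipschitz gradient.
2. *Positively homogeneous functions that are positive and locally Lipschitz outside $0$*, convex or not. After taking a power, $f$ has degree one, is $L$-Lipschitz and satisfies $f(x)\ge m\|x\|$. Then $f(x+t(x-z))\ge(1+t)f(x)-tL\|z\|$, so $\kappa=L/m$ works.

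## 3 Convergence Rates and the Cumulation Threshold

**Preliminaries.** All theorems apply to each of the five strategies. We assume $2\le\lambda\le5\sqrt d$, which includes $\lambda=4$ and the default $\lambda=4+\lfloor3\ln d\rfloor$ in every dimension. We also assume $1/4\le d_\sigma\le4$. For the two sequential strategies only, we add the following assumption.

> **(S)** The sub-level sets of $f$ are convex, and outliers point downwards: $g_i(t)\le t$ for all $t$.

The $\sigma$-algebra $\mathcal F_k$ contains everything drawn before iteration $k$. We write $[x]_1$ for the first coordinate of $x$ and $x_\perp$ for the vector of the other coordinates.

**How can progress be measured without smoothness?** At an edge of a level set, the probability of an improvement can be exponentially small in $d$. We therefore do not track function values. Condition (2) says that an offspring gains rank when it is moved in any direction of a cone whose axis points to the optimum. The weight given to a sample is thus monotone along this cone. A Gaussian isoperimetric inequality turns this monotonicity into a correlation between the selected step and the axis. The dimension does not enter the size of the correlation.

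**Theorem 1.** *Let $f\in\mathcal C_\kappa$ and $R=\sqrt d+2\sqrt{\ln(40\kappa\lambda/\omega)}$. Whenever $\|X_k\|\ge4\kappa R\sigma_k$,*

$$
E\Big[\Big\langle Z_k,\frac{X_k}{\|X_k\|}\Big\rangle\ \Big|\ \mathcal F_k\Big]\le-\frac{\omega\sqrt{\mu_w}}{7\kappa}.\tag{3}
$$

*Proof: see Section 5.1*

**Convergence rate with CSA.** The path remembers about $1/c$ steps. By (3), these steps have a systematic component of length at least of order $\omega\sqrt{\mu_w}/(\kappa c)$. Their random component has length of order $\sqrt{d/c}$. When the first dominates, CSA can detect that the step-size is too small. This suggests the condition of our main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c_0>0$, depending only on $\varepsilon$, with the following property. Let $f\in\mathcal C_\kappa$ and*

$$
c\le c_0\,\frac{\omega^2\mu_w}{\kappa^2(d+\ln\kappa)}.\tag{4}
$$

*Then, for every $X_0$ and $\sigma_0$, almost surely*

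$$
-\frac c{d_\sigma}\le\liminf_{k\to\infty}\frac1k\ln\frac{\|X_k\|}{\|X_0\|}\le\limsup_{k\to\infty}\frac1k\ln\frac{\|X_k\|}{\|X_0\|}\le-(1-\varepsilon)\frac c{d_\sigma},\tag{5}
$$

*and the same bounds hold for $\frac1k\ln\sigma_k$. Moreover, with $\nu=\sqrt{c\mu_w/d}\,\|X_0\|/\sigma_0$ and an absolute constant $C$, for all $k$,*

$$
E\ln\frac{\|X_k\|}{\|X_0\|}\le-(1-\varepsilon)\frac{ck}{d_\sigma}+\ln\frac1\nu+C\Big(1+\min\Big\{\nu,\frac{\ln(1+\nu)}{\sqrt c}\Big\}\Big).\tag{6}
$$

*Proof: see Section 5.2*

Functions in $\mathcal C_\kappa$ need not be scaling-invariant, so the normalized state is in general not a Markov chain. The proof uses instead that, after rescaling, selection adds *the same vector* to the normalized parent and to the path. Their difference does not react to selection. We build a potential function from this difference and show that the path is short on average. Only (3) and a moment bound are needed.

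**Premature convergence above the threshold.** The dependence on $\kappa$ and $d$ in (4) is a property of the algorithm. For $\kappa\ge2$, consider the norm

$$
f_\kappa(x)=|[x]_1|+\tfrac\kappa2\|x_\perp\|.
$$

It satisfies $\|x\|\le f_\kappa(x)\le\kappa\|x\|$ and hence belongs to $\mathcal C_\kappa$.

**Theorem 3.** *Let $\omega=1$ and $\ell_{\max}=1$. There is $C_\lambda$, depending only on $\lambda$, with the following property. Let $d\ge C_\lambda$ and*

$$
\frac{C_\lambda}{\kappa^2d}\le c\le\frac1{C_\lambda d}.\tag{7}
$$

*Start the ES on $f_\kappa$ in $X_0=e_1=(1,0,\dots,0)$. With a probability that tends to one as $\sigma_0\to0$, the sequence $X_k$ converges to a point at distance at least $1/2$ from the optimum.*

*Proof: see Section 5.3*

Here the path sees the confinement of $x_\perp$ but misses the weak drift along $e_1$. The potential function of Theorem 2, applied to $x_\perp$ alone, shows that the step-size collapses.

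To combine the two theorems, take the setting of Theorem 3. Let $c^*(d,\kappa)$ be the supremum of all $\bar c$ such that every $c\le\bar c$ gives almost sure convergence to the optimum, on every convex $f\in\mathcal C_\kappa$ and for all $X_0,\sigma_0$. For $d,\kappa\ge C_\lambda$ we obtain

$$
\frac{c_0}{\kappa^2(d+\ln\kappa)}\le c^*(d,\kappa)\le\frac{C_\lambda}{\kappa^2d}.
$$

## 4 Application to the Robustness of Non-Elitist Selection

In this section $\lambda$ is fixed, $\varepsilon=1/2$, and $c$ equals the right-hand side of (4). An iteration costs at most $\lambda$ evaluations. Without noise, and for $\nu$ of order one, (6) shows that the expected log-distance drops by $\ln(1/\delta)$, for $\delta\le1/2$, within

$$
O\big(\kappa^2(d+\ln\kappa)\ln(1/\delta)\big)\tag{8}
$$

evaluations. Any other initial step-size adds a cost that grows logarithmically with the mismatch.

**Smooth strongly convex functions.** Here $\kappa^2=L/m$. For $\ln(L/m)\le d$, the convergence rate per evaluation has order $m/(Ld)$. This is the order that Morinaga et al. [2024] obtain for the (1+1)-ES in large dimension. Theorem 2 includes the $(1,2_m)$-ES, in which $\|Z_k\|=\|N^1\|$ does not depend on $f$. In that strategy, all information about the step-size comes from cumulation.

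**The attractive sector.** Up to an increasing transformation and an affine change of variables, this function is $\sum_i(s_ix_i)^2$, with $s_i=100$ for $x_i>0$ and $s_i=1$ otherwise [Hansen et al., 2009]. It is convex and lies between two multiples of $\|x\|^2$. Theorem 2 therefore applies with a $\kappa$ that does not depend on $d$.

**Comparison with elitist selection.** Elitist ESs are known to stall at edges of level sets [Glasmachers, 2020]. On $f_2$, an offspring $e_1\pm\sigma N$ can be at least as good as $e_1$ only if $|[N]_1|\ge\|N_\perp\|$. This event has probability at most $E\exp(-\|N_\perp\|^2/2)=2^{-(d-1)/2}$. An isotropic $(1+\lambda)$-ES thus needs exponentially many evaluations to leave $e_1$, with any step-size rule, mirrored or not. By (8), the $(1,4_m^s)$-ES with CSA solves the same problem in $O(d\ln(1/\delta))$ evaluations.

**Outliers.** Suppose that each measurement is, independently with probability $p<1$, shifted by an independent amount with an arbitrary distribution. Then $\omega=(1-p)^\lambda$, and linear convergence holds without re-evaluations. For sequential selection, (S) restricts us to downward shifts. These are the ones that block an elitist ES.

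**Parameter setting and limitations.** The damping $d_\sigma=0.3+2\mu_w/\lambda+c$ of Auger et al. [2010] is covered. For bounded $\kappa$ and $\omega=1$, condition (4) has the order $\mu_w/d$ of the default cumulation parameter. Our constant $c_0$ is small, however, so the default value itself is not covered. Choosing $c$ requires an upper bound on $\kappa$. Theorem 3 does not treat $c>1/(C_\lambda d)$. Covariance matrix adaptation, and mirroring combined with recombination, are not analyzed.

## 5 Appendix

We write $\operatorname{av}(a_k)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^na_k$. The *martingale LLN* is the fact that the averages of martingale differences bounded in $L^2$ tend to zero almost surely.

### 5.1 Proof of Theorem 1

*Proof.* We condition on $\mathcal F_k$. Since (2) and (S) are invariant under rescaling, we may take $\sigma_k=1$. Let $y=X_k$, $v=-y/\|y\|$ and $\alpha=1/(2\kappa)$. Define the ball and the convex cone

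$$
B=\{x:\|x\|<R\},\qquad K=\{t(v+e):t\ge0,\ \|e\|\le\alpha\}.
$$

Gaussian concentration gives

$$
\delta:=\Pr(N^1\notin B)\le e^{-(R-\sqrt d)^2/2}=\Big(\frac\omega{40\kappa\lambda}\Big)^2 .
$$

A function $h$ is called *monotone on $B$* if $h(x')\ge h(x)$ for all $x,x'\in B$ with $x'-x\in K$.

Write $Z_k=\sum_jh_jN^j$. For a single parent, $h_j$ equals $1$ if $N^j$ is selected, $-1$ if $-N^j$ is selected, and $0$ otherwise. With recombination, $h_j=\sqrt{\mu_w}\,w_i$ if offspring $j$ has rank $i$, where $w_i=0$ for $i>\mu$. In all cases $\sum_jh_j^2=1$.

Fix the maps $g_i$ and all samples except $N^j$. By Lemma 1, $h_j$ is then monotone on $B$ as a function of $N^j$. We apply Lemma 2, integrate over the fixed variables and sum over $j$. The first term on the right of (9) is nonnegative, so we may keep only its contribution from exact iterations. Lemma 3 bounds this contribution, and we obtain

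$$
E\langle Z_k,v\rangle\ge\omega\alpha\sqrt{2/\pi}\,\Big(\frac{\sqrt{\mu_w}}2-4\lambda\delta\Big)-2\lambda\sqrt\delta .
$$

We have $4\lambda\delta\le1/800$ and $2\lambda\sqrt\delta\le\omega/(20\kappa)$. The right-hand side is therefore at least $(0.198-0.05)\,\omega\sqrt{\mu_w}/\kappa$, which proves (3). $\square$

**Lemma 1.** *If $x,x'\in B$ and $0\ne x'-x\in K$, then $f(y+x')<f(y+x)$ and $f(y-x')>f(y-x)$. Consequently, $h_j$ is monotone on $B$ as a function of $N^j$.*

*Proof.* Write $x'-x=t(v+e)$ and $s=t/\|y\|$, so that $x-x'=s(y-\|y\|e)$. Then

$$
\begin{aligned}
y+x&=a+s(a-z)&&\text{for }a=y+x',\quad z=x'+\|y\|e,\\
y-x'&=a+s(a-z)&&\text{for }a=y-x,\quad z=-x+\|y\|e .
\end{aligned}
$$

Since $R\le\|y\|/(4\kappa)$, in both cases $\|z\|<3\|y\|/(4\kappa)\le\|a\|/\kappa$. Both inequalities now follow from (2).

In sequential selection, order the successful offspring first, by index, and then the others by rank. The first offspring in this order is selected. In this order, as in the ordinary ranking, lowering one measured value can only move that offspring forward. It leaves the relative order of the others unchanged.

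Replacing $N^j=x$ by $x'$ does not raise the measured value of $y+N^j$. With mirroring, it does not lower that of $y-N^j$. Hence $h_j$ does not decrease. $\square$

**Lemma 2.** *Let $h:\mathbb R^d\to[-1,1]$ be measurable and monotone on $B$. For independent standard normal vectors $N,N'$,*

$$
E[h(N)\langle N,v\rangle]\ge\alpha\sqrt{2/\pi}\;E\big[|h(N)-h(N')|\,1_{\{N,N'\in B\}}\big]-2\sqrt\delta .\tag{9}
$$

*Proof.* Suppose first that $h$ is smooth, has bounded gradient and is monotone on all of $\mathbb R^d$. Then $\langle\nabla h,v+e\rangle\ge0$ for all $\|e\|\le\alpha$, so $\langle\nabla h,v\rangle\ge\alpha\|\nabla h\|$. Gaussian integration by parts gives

$$
E[h(N)\langle N,v\rangle]=E\langle\nabla h(N),v\rangle\ge\alpha E\|\nabla h(N)\|.
$$

We now use the rotation argument of Maurey and Pisier [Pisier, 1986]. For each $t$, the vector $N_t=N\sin t+N'\cos t$ and its derivative $\dot N_t$ are independent and standard normal. Hence

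$$
E|h(N)-h(N')|\le\int_0^{\pi/2}E|\langle\nabla h(N_t),\dot N_t\rangle|\,dt=\sqrt{\pi/2}\;E\|\nabla h(N)\|.
$$

The two displays give

$$
E[h(N)\langle N,v\rangle]\ge\alpha\sqrt{2/\pi}\;E|h(N)-h(N')|.\tag{10}
$$

Mollification preserves monotonicity. By dominated convergence, (10) thus holds for all bounded measurable functions that are monotone on $\mathbb R^d$.

For general $h$, let $\tilde h(x)=\sup\{h(b):b\in B,\ x-b\in K\}$, with $\sup\emptyset=-1$. This function equals $h$ on $B$ and is monotone on $\mathbb R^d$. It is Lebesgue measurable, because each nontrivial super-level set is invariant under adding $K$, so its boundary is a Lipschitz graph. Apply (10) to $\tilde h$. Replacing $\tilde h$ by $h$ on the left costs at most $2E[|\langle N,v\rangle|1_{\{N\notin B\}}]\le2\sqrt\delta$. $\square$

**Lemma 3.** *Let $h_j'$ be the value of $h_j$ after replacing $N^j$ by an independent standard normal vector $N'$. In an exact iteration,*

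$$
\sum_jE\big[|h_j-h'_j|\,1_{\{N^j,N'\in B\}}\big]\ge\frac{\sqrt{\mu_w}}2-4\lambda\delta .
$$

*Proof.* By (2), $f$ is strictly increasing on rays from $0$. Its level sets are therefore null sets, and independent offspring almost surely have different values.

Under (S), the stored value of the parent is at most $f(y)$, and $\max\{f(y+x),f(y-x)\}\ge f(y)$. As observed by Auger et al. [2010], two mirrored points thus cannot both be successful. By symmetry, the success probability is at most $1/2$.

In cases (i) and (ii) we bound the sum without the indicators. Inserting them costs at most $4\lambda\delta$.

(i) *No mirroring, no sequential selection.* Sort the $\lambda+1$ offspring given by $N^1,\dots,N^\lambda,N'$. The positions $i<i'$ occupied by $N^j$ and $N'$ form a uniformly distributed pair. In their own populations of size $\lambda$, the two have ranks $i$ and $i'-1$. Hence

$$
\sum_jE|h_j-h_j'|=\frac{2\sqrt{\mu_w}}{\lambda+1}\sum_{1\le i\le l\le\lambda}(w_i-w_l)=\frac{2\sqrt{\mu_w}}{\lambda+1}\sum_i(\lambda+1-2i)w_i .
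$$

The weights are nonincreasing, so $\sum_iiw_i\le(\mu+1)/2$. The last sum is thus at least $\lambda-\mu\ge\lambda/2$, and the total is at least $\frac23\sqrt{\mu_w}$. The $(1,\lambda)$-ES is the case $\mu=1$.

(ii) *Sequential selection without mirroring.* Apply the distribution function of $f(y+N^1)$ to the values of the offspring given by $N^1,N^2,N'$. This yields independent uniform variables $\vartheta_1,\vartheta_2,\vartheta'$. The event $\vartheta'>\max\{1/2,\vartheta_1,\vartheta_2\}$ has probability $\int_{1/2}^1t^2dt=7/24$. On this event $N'$ is neither successful nor best, whichever sample it replaces. Exactly one $h_j$ equals one, so by exchangeability

$$
\sum_jE|h_j-h_j'|=2\sum_j\Pr(h_j=1,\,h_j'=0)\ge\frac7{12}.
$$

(iii) *Mirroring.* By Lemma 1, $f(y+x)-f(y-x)$ is strictly monotone on segments of $B$ parallel to $v$. It is therefore nonzero almost everywhere on $B$.

Changing the sign of $N^j\in B$ swaps two consecutive offspring. They almost surely have different values, and under sequential selection at most one of them is successful. The selected point therefore stays the same. Hence, given the other samples, $h_j$ is an odd function of $N^j$ almost everywhere on $B$, and

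$$
E[h_j'1_{\{N'\in B\}}\mid N^1,\dots,N^J]=0 .
$$

By Jensen's inequality, the $j$-th term of the sum is at least $(1-\delta)E[|h_j|1_{\{N^j\in B\}}]\ge E|h_j|-2\delta$. Finally, $\sum_j|h_j|=1$. $\square$

### 5.2 Proof of Theorem 2

*Proof.* Let $\gamma=1/d_\sigma$ and $\beta=\sqrt{c(2-c)}/\chi_d$. Since $\sqrt{2d/\pi}\le\chi_d\le\sqrt d$, we have $\sqrt{c/d}\le\beta\le2\sqrt{c/d}$. Put $\sigma_{-1}=\sigma_0e^{c\gamma}$ and

$$
y_k=\beta\sqrt{\mu_w}\,\frac{X_k}{\sigma_{k-1}},\qquad q_k=\frac{p_k}{\chi_d},\qquad\xi_k=\beta Z_k,\qquad\ell_k=\ln\frac{\sigma_k}{\sigma_{k-1}}.
$$

With $\zeta_k=0$, the update (1) becomes

$$
y_{k+1}=e^{-\ell_k}y_k+\xi_k,\qquad q_{k+1}=(1-c)q_k+\xi_k,\qquad\ell_k=\min\{\ell_{\max},c\gamma(\|q_k\|+\zeta_k-1)\}.\tag{11}
$$

The term $\zeta_k$ will be needed in Section 5.3. We check the assumptions of Lemma 4 below, whose constants $r,c_1,A$ depend only on $\varepsilon$.

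Let $G_k$ be the $d\times J$ matrix of the samples of iteration $k$, and $\|G_k\|$ its operator norm. Since $\sum_jh_j^2=1$, we have $\|Z_k\|\le\|G_k\|$. Thus $\|\xi_k\|\le\sqrt c\,\Gamma_k$ with $\Gamma_k=2\|G_k\|/\sqrt d$. By Davidson and Szarek [2001, Theorem II.13],

$$
\Pr(\|G_k\|>\sqrt d+\sqrt J+t)\le e^{-t^2/2}\qquad\text{for }t\ge0 .
$$

As $J\le5d$, this gives $(E\Gamma_k^3)^{1/3}\le2(1+\sqrt5+1.6)\le10$. So assumption (a) holds.

Next, $\mu_w^2\le\lambda^2/4\le7d$, and $\omega^2R^2$ is at most an absolute constant times $d+\ln\kappa$. For small $c_0$, condition (4) therefore implies

$$
c\le c_1,\qquad\frac r4\sqrt{\frac d{c\mu_w}}\ge4\kappa R,\qquad\frac{\beta\omega\sqrt{\mu_w}}{7\kappa}\ge\frac c{7\sqrt{c_0}}\ge Ac .
$$

If $e^{-\ell_k}\|y_k\|\ge r/2$, the second inequality gives $\|X_k\|\ge4\kappa R\sigma_k$. Theorem 1 and the third inequality then give assumption (b).

Lemma 4 now yields $\operatorname{av}(\|q_k\|)\le\varepsilon$ almost surely. Since $\|y_0\|\le2\nu$, it also yields

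$$
E\max\{\|y_k\|,\|q_k\|\}\le\varepsilon+(1-c/8)^k(1+10\nu).\tag{12}
$$

Because $-c\gamma\le\ell_k\le c\gamma(\|q_k\|-1)$, the bounds for $\frac1k\ln\sigma_k$ follow.

To obtain (5), it remains to show that $\frac1k\ln\|y_k\|\to0$. By (12) and the Borel–Cantelli lemma, $\|y_k\|\le k^2$ eventually. The vector $Z_k$ always equals one of at most $\lambda!$ fixed linear combinations of the samples, each of which is standard normal. Hence $\Pr(\|y_{k+1}\|\le\beta t\mid\mathcal F_k)\le\lambda!\,t$, and $\|y_k\|\ge\beta k^{-2}$ eventually. This proves (5).

For (6), the definition of $y_k$ gives

$$
\ln\frac{\|X_k\|}{\|X_0\|}\le\ln\|y_k\|+\ln\frac1\nu+c\gamma+c\gamma\sum_{i=0}^{k-1}(\|q_i\|-1).
$$

By (12), $E\ln\|y_k\|\le\ln(2+10\nu)$. By (11), $E\|q_i\|\le10/\sqrt c$. Together with (12) this shows

$$
E\|q_i\|\le\varepsilon+(1-c/8)^i+10\min\{c^{-1/2},\nu(1-c/8)^i\}.
$$

The sum of these minima over $i$ is at most $8\nu/c$. It is also at most $(9+8c^{-1/2}\ln(1+\nu))/c$, as we see by splitting the sum where $\nu(1-c/8)^i$ falls below one. Inserting these bounds proves (6). $\square$

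**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $r,c_1,A>0$ with the following property. Let $c\le c_1$ and $\gamma\in[1/4,4]$. Let $y_k,q_k$ be adapted processes in a Euclidean space that satisfy (11), with $y_0$ deterministic and $q_0=0$. Let $\zeta_k\ge0$ be adapted, with $\sup_kE\zeta_k<\infty$. Assume:*

*(a) $\|\xi_k\|\le\sqrt c\,\Gamma_k$, where the $\Gamma_k$ are i.i.d., $\Gamma_k$ is independent of $\mathcal F_k$, and $E\Gamma_k^3\le10^3$;*

*(b) $E[\langle\xi_k,y_k/\|y_k\|\rangle\mid\mathcal F_k]\le-Ac$ whenever $e^{-\ell_k}\|y_k\|\ge r/2$.*

*Then there is an adapted process $W_k\ge\max\{\|y_k\|,\|q_k\|\}$ with $W_0\le5\|y_0\|+1$ and*

$$
E[W_{k+1}\mid\mathcal F_k]\le\Big(1-\frac c8\Big)W_k+\frac c8(\varepsilon+16\zeta_k).\tag{13}
$$

*Moreover, $\operatorname{av}(\|q_k\|)\le\varepsilon+16\operatorname{av}(\zeta_k)$ almost surely.*

*Proof.* Let $r=\varepsilon/601$ and $Q=400$. We fix two smooth functions.

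- The function $\varphi:\mathbb R\to[0,\infty)$ is convex, vanishes on $(-\infty,r/2]$ and has $\varphi'=1$ on $[r,\infty)$. Thus $s-r\le\varphi(s)\le s\varphi'(s)\le s$ for $s\ge0$.
- The function $\psi:\mathbb R\to[0,1]$ vanishes on $(-\infty,-Q-2]$ and satisfies $0\le\psi'\le1$ and $|\psi''|\le1$. On $[-Q-1,Q+1]$ it satisfies $\psi'\ge\psi_0>0$.

For a state $(y,q)$, write

$$
u=\|y-q\|,\qquad\rho=\varphi(\|y\|),\qquad D=\rho-u,
$$

and define the potential

$$
V(y,q)=u+3\rho+\theta\,u\,\psi(D),
$$

with $\theta\le1/408$ from Lemma 5. The last term is a corrector, as in the method of perturbed Lyapunov functions [Kushner, 1984]. It records progress while the step-size is too small but the path is still short. We have $V\le2u+3\rho$ and $\max\{\|y\|,\|q\|\}\le u+\rho+r\le V+r$.

One step of (11) consists of the map $(y,q)\mapsto(e^{-\ell}y,(1-c)q)$, followed by the addition of $\xi$ to both components. Lemmas 5 and 6 treat these two parts. When we combine them, the negative indicator term of Lemma 6 outweighs the positive one of Lemma 5. For $V_k=V(y_k,q_k)$ we get

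$$
E[V_{k+1}\mid\mathcal F_k]\le(1-c/8)V_k+75cr+2c\zeta_k .
$$

Hence $W_k=V_k+r$ satisfies (13), and $W_0\le5\|y_0\|+1$.

For the last claim, (13) gives $\sup_kEW_k<\infty$. For an integer $L\ge1$, the process $\Lambda_k=L\ln(1+W_k/L)$ is therefore bounded in $L^2$. By concavity,

$$
E[\Lambda_{k+1}\mid\mathcal F_k]-\Lambda_k\le\frac c8\,\frac{L}{L+W_k}(\varepsilon+16\zeta_k-W_k)\le\frac c8\Big(\varepsilon+16\zeta_k-\|q_k\|+\frac{\|q_k\|^2}L\Big).
$$

The second inequality uses that $Ls/(L+s)$ is increasing in $s$ and at least $s-s^2/L$. We sum over $k$ and use $\Lambda_k\ge0$ and the martingale LLN. This gives, almost surely,

$$
\operatorname{av}(\|q_k\|)\le\varepsilon+16\operatorname{av}(\zeta_k)+\operatorname{av}(\|q_k\|^2)/L .
$$

By the Cauchy–Schwarz inequality, $\|q_k\|^2\le\sum_{i<k}(1-c)^{k-1-i}\Gamma_i^2$. The law of large numbers gives $\operatorname{av}(\|q_k\|^2)\le100/c$. Now let $L\to\infty$. $\square$

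**Lemma 5.** *There is $\theta\in(0,1/408]$, depending only on $r$, such that the following holds for $c\le1/400$, $\gamma\in[1/4,4]$ and $\zeta\ge0$. Let $\ell=\min\{\ell_{\max},c\gamma(\|q\|+\zeta-1)\}$, $y'=e^{-\ell}y$ and $q'=(1-c)q$. Then*

$$
V(y',q')\le(1-c/4)V(y,q)+48c\,\varphi(\|y'\|)1_{\{\|q'\|\le Q\}}+71cr+c\zeta .
$$

*Proof.* Let $u',\rho',D'$ belong to $(y',q')$. Let $\eta=1-e^{-\ell}$, with positive and negative parts $\eta^+$ and $\eta^-$. Then

$$
\eta^-\le5c,\qquad\eta^+\le4c(\|q\|+\zeta),\qquad\min\{1,c\|q\|\}\le16\eta^++2c.\tag{14}
$$

The last bound is trivial for $\|q\|\le2$. For $\|q\|>2$ it follows from $\ell\ge\min\{1,c\|q\|/8\}$.

*The first two terms of $V$.* We have $y'-q'=(1-c)(y-q)+(c-\eta)y$ and $\|y\|\le\rho+r$. Since $r\le1/16$, (14) gives $\eta^+r\le\frac c4(u+\rho+r+\zeta)$. Therefore

$$
u'-u\le-\tfrac34cu+\eta^+\rho+7c(\rho+r)+\tfrac14c\zeta.\tag{15}
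$$

The function $\varphi$ is convex and 1-Lipschitz with $\varphi(0)=0$, so

$$
\rho'-\rho\le-\eta^+\rho+5c(\rho+r).\tag{16}
$$

*The corrector.* For $t\ge0$, let $a(t)=t\|y\|-\|ty-q\|$ and $b(t)=t\|y\|-\varphi(t\|y\|)$. Both functions are concave and nondecreasing, with $|a|\le\|q\|$ and $0=b(0)\le b\le r$. We have

$$
D=a(1)-b(1),\qquad D'\le a(1-\eta)-b(1-\eta)+c\|q\|.
$$

If $\eta\ge0$, then $a(1-\eta)\le a(1)$ and $b(1-\eta)\ge b(1)-\eta r$. If $\eta<0$, then $a(1-\eta)\le a(1)+2\eta^-\|q\|$ and $b(1-\eta)\ge b(1)$. In both cases $D'-D\le11c\|q\|+\eta^+$. By (14),

$$
\psi(D')-\psi(D)\le11\min\{1,c\|q\|\}+\eta^+\le177(\eta^++c).
$$

If this difference is positive, then $D'>-Q-2$, and hence $u'\le\rho'+Q+2\le2\rho+Q+3$. We now write

$$
u'\psi(D')-u\psi(D)=u'(\psi(D')-\psi(D))+(u'-u)\psi(D)
$$

and use (15) and $\eta^+\le4c(u+\rho+1+\zeta)$. For an absolute constant $C_1$, this gives

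$$
u'\psi(D')-u\psi(D)\le C_1\big(\eta^+\rho+c(u+\rho+1+\zeta)\big).\tag{17}
$$

*Conclusion.* Let $\theta=\min\{r/C_1,1/408\}$. From (15)–(17),

$$
V(y',q')-V(y,q)\le-\tfrac12cu-\eta^+\rho+23c(\rho+r)+c\zeta .
$$

Since $V/4\le u/2+\rho$, this implies

$$
V(y',q')\le(1-c/4)V(y,q)+(24c-\eta^+)\rho+23cr+c\zeta .
$$

If $\eta^+\ge24c$, the claim follows. Otherwise (14) gives $\|q'\|\le\|q\|\le386\le Q$. Also $\eta\le1/2$, so $\rho\le\|y\|\le2\|y'\|\le2(\rho'+r)$. Thus $24c\rho\le48c\rho'+48cr$, and the claim follows again. $\square$

**Lemma 6.** *There are $A$ and $c_1\le1/400$, depending only on $r$, such that the following holds for $c\le c_1$. Let $\xi$ be a random vector with $E\|\xi\|^3\le10^3c^{3/2}$. If $\|y\|\ge r/2$, assume also that $E\langle\xi,y/\|y\|\rangle\le-Ac$. Then*

$$
EV(y+\xi,q+\xi)\le(1+c/8)V(y,q)-96c\,\varphi(\|y\|)1_{\{\|q\|\le Q\}}+3cr .
$$

*Proof.* Let $s=\|y\|$ and $\Delta=\varphi(\|y+\xi\|)-\varphi(s)$. Then $E\Delta^2\le E\|\xi\|^2\le100c$.

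The Hessian of $\varphi(\|\cdot\|)$ at $y$ has norm at most $\varphi''(s)+2\varphi'(s)/r$. The third directional derivatives are bounded by a constant that depends only on $r$. By Taylor's formula,

$$
E\Delta\le-Ac\,\varphi'(s)+50c\big(\varphi''(s)+2\varphi'(s)/r\big)+C_rc^{3/2}.
$$

Since $\varphi'\ge0$ on $\mathbb R$, we have $(\varphi'')^2\le2\varphi'\sup|\varphi'''|$. Thus $50\varphi''\le r/2+C_r'\varphi'$. For large $A$ and small $c_1$, it follows that

$$
E\Delta\le-\tfrac12Ac\,\varphi'(s)+cr .
$$

Adding $\xi$ to both components leaves $u$ unchanged. Using $\psi(D+\Delta)\le\psi(D)+\psi'(D)\Delta+\Delta^2/2$, we get

$$
\begin{aligned}
EV(y+\xi,q+\xi)-V(y,q)&\le(3+\theta u\psi'(D))E\Delta+50c\theta u\\
&\le-\tfrac12Ac\,\varphi'(s)\big(3+\theta u\psi'(D)\big)+3cr+51c\theta u .
\end{aligned}
$$

The last term is at most $cV(y,q)/8$, and the first term is nonpositive. If $\|q\|\le Q$, then $|D|\le Q+1$, so $\psi'(D)\ge\psi_0$. In this case also $\rho\le s\varphi'(s)\le(u+Q)\varphi'(s)$. The first term is then at most $-96c\rho$, provided $A\ge192\max\{Q/3,1/(\theta\psi_0)\}$. $\square$

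### 5.3 Proof of Theorem 3

In this section, $C$ denotes constants that depend only on $\lambda$, and $C_\lambda$ is chosen large compared with them. Note that (7) implies $\kappa\ge C_\lambda$.

We use a standard fact. For $N$ standard normal in $\mathbb R^n$, the variable $\|y+N\|^2$ is a mixture of chi-square variables with at least $n$ degrees of freedom. Hence the density of $\|y+N\|$ is bounded by an absolute constant, and $E\|y+N\|^{-2}\le1/(n-2)$ for $n\ge3$.

*Proof.* We first run the ES on the unbounded ridge $[x]_1+\frac\kappa2\|x_\perp\|$, with $X_0=0$ and $\sigma_0=1$. Let $Y_k=(X_k)_\perp/\sigma_k$ and $b_k=1+\sqrt d/\|Y_k\|$. In the notation of Section 5.2, the components $(y_k)_\perp$ and $(q_k)_\perp$ satisfy (11) with

$$
0\le\zeta_k=\|q_k\|-\|(q_k)_\perp\|\le|[q_k]_1|.
$$

We apply Lemma 4 to these components with $\varepsilon=1/4$. Assumption (a) holds as before, and $E\zeta_k\le10/\sqrt c$. If $e^{-\ell_k}\|(y_k)_\perp\|\ge r/2$, then $\|Y_k\|\ge\frac r4\sqrt{d/(c\mu_w)}\ge8\sqrt d$. Lemma 7 then gives assumption (b), because $\beta/14\ge c/(14\sqrt{cd})\ge Ac$ by (7). Consequently,

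$$
\operatorname{av}(\|q_k\|)\le\tfrac14+17\operatorname{av}(|[q_k]_1|)\qquad\text{a.s.}\tag{18}
$$

We next bound the last average. Since $\sigma_{k+1}\le e\sigma_k$,

$$
\|Y_{k+1}\|^{-1}\le e\sqrt{\mu_w}\,\big\|\sqrt{\mu_w}\,Y_k+(Z_k)_\perp\big\|^{-1}.
$$

As $Z_k$ is one of at most $\lambda!$ standard normal vectors, the fact above gives $E[b_{k+1}^2\mid\mathcal F_k]\le C$. The martingale LLN yields $\operatorname{av}(b_k)\le C$. By Lemma 7, the conditional means $m_k=E[[Z_k]_1\mid\mathcal F_k]$ satisfy $\operatorname{av}(|m_k|)\le C/\kappa$.

Decompose

$$
[q_k]_1=\beta\sum_{i<k}(1-c)^{k-1-i}m_i+M_k,\qquad M_{k+1}=(1-c)M_k+\beta([Z_k]_1-m_k),\qquad M_0=0 .
$$

The process $M_k$ is bounded in $L^4$, and $E[M_{k+1}^2\mid\mathcal F_k]\le(1-c)M_k^2+\beta^2\lambda$. The martingale LLN gives $\operatorname{av}(M_k^2)\le\beta^2\lambda/c\le4\lambda/d$. Hence, almost surely,

$$
\operatorname{av}(|[q_k]_1|)\le\frac C{\kappa\sqrt{cd}}+2\sqrt{\frac\lambda d}\le\frac1{68},
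$$

where the last inequality uses (7) and $d\ge C_\lambda$.

By (18), $\operatorname{av}(\|q_k\|)\le1/2$, so $\limsup_k\frac1k\ln\sigma_k\le-c\gamma/2$. Therefore $S=\sum_k\sigma_k\|G_k\|$ is almost surely finite. The parents converge, and all parents and offspring stay within distance $S$ of the starting point.

The run on the ridge from $e_1$ with step-size $\sigma_0$ is the image of this run under $x\mapsto e_1+\sigma_0x$. On the event $\{\sigma_0S<1/2\}$, all its points lie in the half-space $[x]_1>1/2$, where the ridge equals $f_\kappa$. On this event it is thus also the run on $f_\kappa$. The probability of the event tends to one as $\sigma_0\to0$. $\square$

**Lemma 7.** *On the ridge, $|E[[Z_k]_1\mid\mathcal F_k]|\le Cb_k/\kappa$. If $d,\kappa\ge C_\lambda$ and $\|Y_k\|\ge8\sqrt d$, then also $E[\langle(Z_k)_\perp,Y_k/\|Y_k\|\rangle\mid\mathcal F_k]\le-1/14$.*

*Proof.* We condition on $\mathcal F_k$, drop the index $k$ and may assume $Y\ne0$. Let $Z^0$ be the step selected from the same samples on the function $\|x_\perp\|$. Let $t=\frac4\kappa\max_j|[N^j]_1|$. Then $Z=Z^0$ unless two of the numbers

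$$
\|Y\|,\quad\|Y+U^1_\perp\|,\quad\dots,\quad\|Y+U_\perp^\lambda\|
$$

differ by at most $t$.

Condition on the first coordinates of the samples. For two of these numbers that do not come from one mirrored pair, the density bound shows that this has probability at most $Ct$.

For a mirrored pair, let $s=\langle N^j_\perp,Y/\|Y\|\rangle$, and let $s'$ be the norm of the part of $N^j_\perp$ orthogonal to $Y$. Then

$$
\big|\|Y+N^j_\perp\|-\|Y-N^j_\perp\|\big|\ge\frac{2\|Y\||s|}{\|Y\|+|s|+s'} .
$$

If the left-hand side is at most $t$ and $t\le\|Y\|$, then $|s|\le t(1+s'/\|Y\|)$. Since $s$ is standard normal and independent of $s'$, this has probability at most $tb$. For $t>\|Y\|$ we have $tb>1$ anyway. Altogether, the conditional probability of $Z\ne Z^0$ is at most $Ctb$.

The selection of $Z^0$ ignores the first coordinates, so $[Z^0]_1$ has mean zero. Also $|[Z-Z^0]_1|\le C\kappa t$. The mean of $[Z]_1$ is therefore at most $C\kappa b\,E[t^2]\le Cb/\kappa$ in absolute value.

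Finally, let $\|Y\|\ge8\sqrt d$. Then $b\le2$ and $\Pr(Z\ne Z^0)\le C/\kappa$. The vector $Z^0_\perp$ is the step selected on the sphere function in $\mathbb R^{d-1}$, which belongs to $\mathcal C_1$. For it, $R\le2\sqrt d$ when $d$ is large, so Theorem 1 gives $E\langle Z_\perp^0,Y/\|Y\|\rangle\le-1/7$. By the Cauchy–Schwarz inequality, replacing $Z^0$ by $Z$ changes this expectation by at most $2\sqrt{\lambda\Pr(Z\ne Z^0)}$. This is below $1/14$ for large $\kappa$. $\square$

## References

- Youhei Akimoto, Anne Auger, Tobias Glasmachers, and Daiki Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32(2):1402–1429, 2022.
- Dirk V. Arnold and Alexander MacLeod. Step length adaptation on ridge functions. *Evolutionary Computation*, 16(2), 2008.
- Anne Auger, Dimo Brockhoff, and Nikolaus Hansen. Mirrored sampling and sequential selection for evolution strategies. Research Report RR-7249, INRIA, 2010.
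- Anne Auger, Dimo Brockhoff, and Nikolaus Hansen. Analyzing the impact of mirrored sampling and sequential selection in elitist evolution strategies. In *Foundations of Genetic Algorithms (FOGA)*. ACM, 2011.
- Hans-Georg Beyer and Michael Hellwig. The dynamics of cumulative step size adaptation on the ellipsoid model. *Evolutionary Computation*, 24(1), 2016.
- Alexandre Chotard, Anne Auger, and Nikolaus Hansen. Cumulative step-size adaptation on linear functions. In *Parallel Problem Solving from Nature (PPSN XII)*. Springer, 2012.
- Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.
- Armand Gissler. *Linear convergence of evolution strategies with covariance matrix adaptation*. PhD thesis, École polytechnique, 2024.
- Armand Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
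- Tobias Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation*, 28(1), 2020.
- Nikolaus Hansen and Andreas Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9(2):159–195, 2001.
- Nikolaus Hansen, Steffen Finck, Raymond Ros, and Anne Auger. Real-parameter black-box optimization benchmarking 2009: Noiseless functions definitions. Technical Report RR-6829, INRIA, 2009.
- Harold J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
- Daiki Morinaga, Kazuto Fukuchi, Jun Sakuma, and Youhei Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. *IEEE Transactions on Evolutionary Computation*, 28(2), 2024.
- Gilles Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, volume 1206 of *Lecture Notes in Mathematics*. Springer, 1986.
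- Cheikh Toure, Anne Auger, and Nikolaus Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 86, 2023.
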